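\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\bd}{\beta_d^{\mathrm{2nd}}}
\newcommand{\re}{\operatorname{Re}}

\title{An elementary proof of the non-detectability of spiked large random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note deals with the detection of a rank $r$ tensor of order $d\geq3$ in
additive complex Gaussian noise, when the dimension $n$ tends to $+\infty$.
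Chevreuil and Loubaton showed by large deviation techniques that, if the
Frobenius norm of the randomly rotated spike is below an explicit threshold,
the second-order moment of the likelihood ratio tends to $1$, so that testing
is no better than guessing. We give a short proof of their theorem, with the
same threshold. Convexity, applied to one mode at a time, reduces the problem
to a single Beta integral. The proof also provides a rate of convergence.
\end{abstract}

\section{Introduction}

Deciding whether an array of data is pure noise, or noise plus a low rank signal
(the \textit{spike}), is a basic question in signal processing. For matrices it
can be studied through singular values. For tensors of order $d\geq3$, a standard
way to show that detection is impossible is to prove that the second-order moment
of the likelihood ratio tends to $1$.

Montanari, Reichman and Zeitouni \cite{mrz} did this for rank $1$ spikes below an
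explicit threshold. Perry, Wein and Bandeira \cite{pwb} enlarged the
non-detectability region in the symmetric case by conditioning on the noise.
Chen, Handschy and Lerman \cite{chl} later found the exact transition in a
different model, where the spike is a sum of independent symmetric rank $1$
tensors built from vectors with i.i.d.\ entries. The result that concerns us is
due to Chevreuil and Loubaton \cite[Theorem 3]{cl}: the threshold of \cite{mrz}
remains valid for a spike of any fixed rank $r$, with arbitrarily correlated
factors, when the amplitude is measured by the Frobenius norm.

The proof in \cite{cl}, the only one we know of, splits the second-order moment in
two terms. The first is handled with the large deviation principle for the
$r\times r$ corner of a Haar unitary matrix \cite{gr}, the contraction principle,
an algebraic lemma stated without proof, and Varadhan's lemma. The second needs a
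separate tail estimate. The purpose of this note is to show that none of this is
required. We do not split the expectation, and the only fact we need about Haar
matrices is that they map a fixed unit vector to a uniform one.

The random rotation of the spike and the expression of the moment come from
\cite{mrz,cl}. The idea of bounding the overlap of two spikes by a product of $d$
factors, one per mode, is also in \cite{cl}, where the factors are spectral norms
of random matrices. Following the norm of a tensor through one random map at a
time is a familiar device in tensor sketching \cite{ahle,iwen}, and related
conditioning arguments appear in \cite{vershynin}. Our contribution is to use
this device to choose the $d$ factors, so that they can be compared with one
scalar variable at no cost in the threshold.

\section{Model, notation, and background}

We equip $\bigotimes^d\C^n$ with the scalar product
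$\langle\X,\Y\rangle=\sum\X_{i_1,\ldots,i_d}\overline{\Y}_{i_1,\ldots,i_d}$ and the
associated norm $\|\cdot\|_F$. A \textit{mode-$k$ fibre} of a tensor is a vector of
$\C^n$ obtained by fixing all the indices except the $k$-th. The operator
$\mathbf{I}\otimes\cdots\otimes\mathbf{A}\otimes\cdots\otimes\mathbf{I}$, with
$\mathbf{A}$ in position $k$, multiplies each mode-$k$ fibre by $\mathbf{A}$.

The spike is
\[
\X_0=\sum_{i=1}^r\lambda_i\,\x_0^{(1,i)}\otimes\cdots\otimes\x_0^{(d,i)},
\]
where $\lambda_i>0$ and the $\x_0^{(k,i)}$ are unit vectors of $\C^n$, with $n>r$.
Let $\boldsymbol{\chi}_0^{(k)}=(\x_0^{(k,1)},\ldots,\x_0^{(k,r)})$. As in \cite{cl},
the integers $d,r$, the vector $\boldsymbol{\lambda}=(\lambda_1,\ldots,\lambda_r)^T$
and the Gram matrices $\boldsymbol{\chi}_0^{(k)*}\boldsymbol{\chi}_0^{(k)}$ are the
same for all $n$. The parameter considered in \cite{cl} is
\[
\eta_{\max}
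=\boldsymbol{\lambda}^T\Big(\bigodot_{k=1}^d
\boldsymbol{\chi}_0^{(k)*}\boldsymbol{\chi}_0^{(k)}\Big)\boldsymbol{\lambda}
=\sum_{i,j=1}^r\lambda_i\lambda_j\prod_{k=1}^d
\big\langle\x_0^{(k,i)},\x_0^{(k,j)}\big\rangle
=\|\X_0\|_F^2,
\]
where $\odot$ is the Hadamard product. The noise $\Z$ has i.i.d.\ circular
$\mathcal{N}_{\C}(0,1/n)$ entries.

We shall use one classical distribution. If $\mathbf{u}$ is uniform on the unit
sphere of $\C^n$ and $\bP$ is an orthogonal projector of rank $r$, then
$\|\bP\mathbf{u}\|^2$ is distributed as a Beta$(r,n-r)$ variable $B$, whose density
is
\begin{equation}\label{eq:density}
\frac{(n-1)(n-2)\cdots(n-r)}{\Gamma(r)}\;t^{r-1}(1-t)^{n-r-1},\qquad 0<t<1.
\end{equation}
Indeed, writing $\mathbf{u}$ as a normalized Gaussian vector shows that
$\|\bP\mathbf{u}\|^2$ has the law of $G/(G+G')$, for independent Gamma variables
$G,G'$ of shapes $r$ and $n-r$.

\section{Prior on the spike. The second-order moment}

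Let $\Th_1,\ldots,\Th_d$ be Haar unitary $n\times n$ matrices, independent of each
other and of $\Z$, and let $\X=(\Th_1\otimes\cdots\otimes\Th_d)\X_0$. The hypotheses
of \cite{cl} are $\mathcal{H}_0:\Y=\Z$ and $\mathcal{H}_1:\Y=\X+\Z$. The density of
$\Z$ is proportional to $\exp(-n\|\mathbf{z}\|_F^2)$, so the likelihood ratio is
\[
\Lambda(\Y)=\E_X\big[\exp\big(2n\re\langle\Y,\X\rangle-n\eta_{\max}\big)\big].
\]
Write $\E_0$ for the expectation under $\mathcal{H}_0$. As $\E_0[\Lambda(\Y)]=1$, we
have $\E_0[\Lambda(\Y)^2]\geq1$, and the total variation distance between the two
hypotheses satisfies
\[
\tfrac12\,\E_0|\Lambda(\Y)-1|\leq\tfrac12\big(\E_0[\Lambda(\Y)^2]-1\big)^{1/2}.
\]
If the second-order moment tends to $1$, the two error probabilities of any test
therefore add up to at least $1-o(1)$.

To compute this moment, let $\X'$ be an independent copy of $\X$, built from
$\Th_1',\ldots,\Th_d'$. The Gaussian identity
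$\E[\exp(2n\re\langle\Z,\mathbf{A}\rangle)]=\exp(n\|\mathbf{A}\|_F^2)$, applied to
$\mathbf{A}=\X+\X'$, gives
$\E_0[\Lambda(\Y)^2]=\E[\exp(2n\re\langle\X,\X'\rangle)]$. Since the matrices
$(\Th_k')^*\Th_k$ are again independent and Haar distributed,
\begin{equation}\label{eq:moment}
\E_0\big[\Lambda(\Y)^2\big]=\E\big[e^{2n\eta}\big],\qquad
\eta=\re\big\langle(\Th_1\otimes\cdots\otimes\Th_d)\X_0,\X_0\big\rangle .
\end{equation}

\section{The known threshold}

The constant introduced in \cite{mrz} is
\[
\bd=\Big(\inf_{0<u<1}-\frac{\log(1-u^2)}{u^d}\Big)^{1/2}.
\]
For $r=1$ and $d>2$, the moment tends to $1$ when $\lambda_1<\sqrt{d/2}\,\bd$ (see
\cite{mrz} for the real case and \cite[Theorem 1]{cl} for the complex one). By
H\"older's inequality, this extends to $r>1$ under the condition
$\sum_i\lambda_i<\sqrt{d/2}\,\bd$ \cite[Theorem 2]{cl}. Both statements are special
cases of Theorem \ref{thm:main} below, because $\|\X_0\|_F\leq\sum_i\lambda_i$, and
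we use neither. We only need the definition of $\bd$, which for $t=u^2$ yields
\begin{equation}\label{eq:beta}
(\bd)^2\,t^{d/2}\leq-\log(1-t),\qquad 0\leq t<1.
\end{equation}

\section{A direct bound}

The following statement is Theorem 3 of \cite{cl}, with $o(1)$ replaced by a rate.

\begin{thm}[case $r\geq1$]\label{thm:main}
Let $d>2$. If $\sqrt{\eta_{\max}}<\sqrt{\frac d2}\,\bd$, then
\[
\E_0\big[\Lambda(\Y)^2\big]=1+O\big(n^{1-d/2}\big).
\]
In particular, $\mathcal{H}_0$ and $\mathcal{H}_1$ are asymptotically
indistinguishable.
\end{thm}

We set
\[
a=\frac{2\eta_{\max}}{d},\qquad \rho=\frac{a}{(\bd)^2},\qquad
f(t)=\exp\big(an\,t^{d/2}\big)\quad(0\leq t\leq1).
\]
The assumption of the theorem is $\rho<1$. We first bound the moment in terms of
$\E[f(B)]$, and then evaluate this scalar expectation.

\paragraph*{Reduction to a scalar variable.}

\begin{prop}\label{prop:reduction}
For $d\geq2$ and $n>r$, it holds that
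$\E_0[\Lambda(\Y)^2]\leq\big(\E[f(B)]\big)^d$.
\end{prop}

\begin{proof}
Let $\bP_k$ be an orthogonal projector of rank $r$ whose range contains
$\x_0^{(k,1)},\ldots,\x_0^{(k,r)}$, so that
$(\bP_1\otimes\cdots\otimes\bP_d)\X_0=\X_0$. We rotate and project the modes one
after the other: $\T_0=\X_0$ and, for $k=1,\ldots,d$,
\[
\T_k=(\bP_1\Th_1\otimes\cdots\otimes\bP_k\Th_k\otimes
\mathbf{I}\otimes\cdots\otimes\mathbf{I})\X_0,
\qquad
\alpha_k=\frac{\|\T_k\|_F}{\|\T_{k-1}\|_F},
\]
with $\alpha_k=0$ if $\T_{k-1}=0$. The projectors are self-adjoint, hence
$\eta=\re\langle\T_d,\X_0\rangle$. The Cauchy--Schwarz inequality and the inequality
of arithmetic and geometric means give
\begin{equation}\label{eq:amgm}
2\eta\leq2\|\X_0\|_F\|\T_d\|_F=2\eta_{\max}\,\alpha_1\cdots\alpha_d
\leq a\sum_{k=1}^d\alpha_k^d,
\end{equation}
that is, $e^{2n\eta}\leq\prod_{k=1}^d f(\alpha_k^2)$.

Now condition on $\Th_1,\ldots,\Th_{k-1}$. This fixes $\T_{k-1}$ and
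$\alpha_1,\ldots,\alpha_{k-1}$, and leaves $\Th_k$ Haar distributed. Suppose that
$\T_{k-1}\neq0$, and let $(\bv_j)$ be its non-zero mode-$k$ fibres. In $\T_k$ they
are replaced by $\bP_k\Th_k\bv_j$, so
\[
\alpha_k^2=\sum_jw_jB_j,\qquad
w_j=\frac{\|\bv_j\|^2}{\|\T_{k-1}\|_F^2},\qquad
B_j=\Big\|\bP_k\Th_k\frac{\bv_j}{\|\bv_j\|}\Big\|^2 .
\]
The weights $w_j$ are fixed and sum to $1$. Each $B_j$ has the law of $B$, because
$\Th_k\bv_j/\|\bv_j\|$ is uniform on the sphere. As $d\geq2$, the function $f$ is
convex, so $f(\alpha_k^2)\leq\sum_jw_jf(B_j)$. Whatever the dependence between the
$B_j$, it follows that
\begin{equation}\label{eq:jensen}
\E\big[f(\alpha_k^2)\,\big|\,\Th_1,\ldots,\Th_{k-1}\big]\leq\E[f(B)].
\end{equation}
This also holds if $\T_{k-1}=0$, since $f(0)=1\leq f$. Applying \eqref{eq:jensen}
successively for $k=d,d-1,\ldots,1$ gives
$\E[\prod_kf(\alpha_k^2)]\leq(\E[f(B)])^d$, and \eqref{eq:moment} concludes the
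proof.
\end{proof}

\paragraph*{The scalar integral.}
By \eqref{eq:beta}, we have $f(t)\leq(1-t)^{-\rho n}$. Together with
$e^x-1\leq xe^x$, this gives
\[
f(t)-1\leq an\,t^{d/2}(1-t)^{-\rho n},\qquad 0\leq t<1.
\]
Let $m=(1-\rho)n-r-1$, which is positive for $n$ large because $\rho<1$. We
integrate against the density \eqref{eq:density}, whose constant is at most
$n^r/\Gamma(r)$, and use $(1-t)^m\leq e^{-mt}$:
\begin{equation}\label{eq:scalar}
\E[f(B)]-1
\leq\frac{a\,n^{r+1}}{\Gamma(r)}\int_0^1t^{r+d/2-1}(1-t)^m\,dt
\leq\frac{a\,\Gamma(r+d/2)}{\Gamma(r)}\,\frac{n^{r+1}}{m^{r+d/2}} .
\end{equation}
Since $m\sim(1-\rho)n$, the right-hand side is $O(n^{1-d/2})$, and it tends to $0$
for $d>2$. Proposition \ref{prop:reduction} then yields
$1\leq\E_0[\Lambda(\Y)^2]\leq1+O(n^{1-d/2})$, which proves Theorem \ref{thm:main}.
\qed

\begin{rem}
Apart from its norm, the only property of $\X_0$ that we used is that, for each $k$,
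its mode-$k$ fibres span a space of dimension at most $r$. Theorem \ref{thm:main}
thus holds uniformly over all such tensors whose norm is bounded by a fixed number
smaller than $\sqrt{d/2}\,\bd$. No assumption on the Gram matrices is needed.
\end{rem}

\begin{rem}
For $d>2$ and fixed $\rho<1$, the moment still tends to $1$ if the rank grows with
$r=o(n^{1-2/d})$. Only the scalar estimate changes. Let $\delta=(1-\rho)/3$ and
$s>0$. If $nB>s$, then $1\leq e^{-\delta s}(1-B)^{-\delta n}$, and so
$f(B)\leq e^{-\delta s}(1-B)^{-(1-2\delta)n}$. For $r\leq\delta n$,
\eqref{eq:density} gives
\[
\E\big[(1-B)^{-(1-2\delta)n}\big]=\prod_{j=1}^r\frac{n-j}{2\delta n-j}\leq\delta^{-r}.
\]
Hence $\E[f(B)]\leq\exp\big(a(s/n^{1-2/d})^{d/2}\big)+\delta^{-r}e^{-\delta s}$. With
$s=(r\,n^{1-2/d})^{1/2}$, we have $s/n^{1-2/d}\to0$ and $s/r\to\infty$, so this bound
tends to $1$.
\end{rem}

\begin{rem}
When $d=2$, we have $\beta_2^{\mathrm{2nd}}=1$, and Proposition \ref{prop:reduction}
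and \eqref{eq:scalar} show that the moment is bounded for fixed $r$ and
$\|\X_0\|_F<1$. More is known in this case: by \cite{cl2}, it is enough that the
largest singular value of $\X_0$ be smaller than $1$.
\end{rem}

\section{Conclusion}

We have proved the theorem of \cite{cl} for every fixed rank and every order $d>2$,
using convexity and one Beta integral in place of large deviations. The argument
keeps the threshold $\sqrt{d/2}\,\bd$, gives a rate of convergence, and allows the
rank to grow slowly. It does not enlarge the non-detectability region of \cite{cl},
since it measures the spike only by its Frobenius norm. A sharper condition for
spikes that are far from rank $1$ would have to exploit the way this norm is shared
among the components.

\end{document}
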